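\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\algoname}{\textsc{GT-UCB}}
\newcommand{\lmin}{\lambda^{\min}}
\newcommand{\lmax}{\lambda^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof and a Correction of the Waiting Time Bound\\ for Online Influencer Marketing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online influencer marketing, an agent repeatedly picks one of $K$ influencers and tries to reach as many distinct users as possible. The main theorem of Lagr\'ee, Capp\'e, Cautis and Maniu compares the waiting time of their algorithm, \algoname, with that of an oracle. We give a short proof of this bound, based on a comparison of two power series and on the pigeonhole principle. We also show that the statement needs a correction: as printed, it can fail when the influencers have different expected spreads. We obtain the printed bound, with all its constants, for the normalized selection rule that the original argument implicitly uses, and for \algoname\ itself when the expected spreads are equal. For \algoname\ with arbitrary expected spreads, the same proof gives a corrected bound. It also covers the empirical index that the algorithm computes, which the original proof does not treat.
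\end{abstract}

\section{Introduction}

An influence campaign gains nothing from reaching the same user twice. The value of an influencer, called its \emph{remaining potential}, therefore decreases during the campaign and has to be estimated along the way. Lagr\'ee et al.~\cite{lagree} proposed to use a Good-Turing estimator~\cite{good} and to select the influencer with the largest upper confidence bound. Their main result, Theorem~2 of~\cite{lagree}, bounds the \emph{waiting time} of this algorithm: the number of rounds until each influencer $k$ has at most a fraction $\alpha$ of its initial potential $\lambda_k$ left.

Their proof adapts that of Bubeck et al.~\cite{bubeck}, and we know of no other. It first builds a confidence interval from separate bounds on the bias, on the estimator and on the potential. The last of these rests on a delicate inequality of Berend and Kontorovich~\cite{berend}. It then introduces an auxiliary stopping time and goes back to the last selection of each influencer, which requires a further concentration lemma for the increments of the estimator. Finally, it solves an implicit inequality for the stopping time.

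\paragraph*{Our contribution}
We replace this argument by two observations. First, the estimation error is a sum of independent terms, one per user, and the Laplace transform of each term can be bounded by comparing Taylor coefficients. Second, it is enough to inspect a single round. Give each influencer a quota, equal to the oracle's number of selections plus a margin. When some quota is exceeded for the first time, all potentials are already below their targets. The only outside tools are the textbook inequalities of Bernstein and Chernoff.

\paragraph*{Comparison with the original statement}
Theorem~2 of~\cite{lagree} is false as printed (Section~\ref{sec:counter}), so it cannot be proved without amendment. Its proof asserts that, before the stopping time, the selected influencer $k$ has an index above $\alpha\lambda_k$. What follows from the definitions is only that this index is above $\alpha\lambda_j$ for \emph{some} $j$. The step is valid if indices are divided by $\lambda_k$ before being compared, or if all the $\lambda_k$ are equal. Moreover, the index used in that proof involves the true $\lambda_k$, while the algorithm uses an estimate and a smaller bonus. One argument (Theorem~\ref{th:wait} and Corollary~\ref{cor}) gives:
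\begin{itemize}
\item the printed statement, for arbitrary $\lambda_k\ge13$, when the index of the original proof is divided by $\lambda_k$;
\item the printed statement for the unmodified algorithm, when the $\lambda_k$ are equal;
\item a corrected statement for the unmodified algorithm and arbitrary $\lambda_k\ge13$. It changes the oracle's target and, for very unequal $\lambda_k$, the failure probability. Neither change can be omitted.
\end{itemize}

\section{Setting}

We use the model analyzed in Section~4 of~\cite{lagree}. The influencers $k\in[K]:=\{1,\dots,K\}$ have finite, pairwise disjoint supports $A_k$, and each node $u\in A_k$ has an activation probability $p(u)$.

\begin{definition}[Influence process]
The $n$-th spread of influencer $k$ is a random set $S_{k,n}\subseteq A_k$ that contains each $u\in A_k$ with probability $p(u)$, independently over $k$, $n$ and $u$. One influencer is selected per round, and the $n$-th selection of $k$ reveals $S_{k,n}$.
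\end{definition}

All policies, including the oracle, face the same spreads and are run without a time limit. We write $\lambda_k:=\sum_{u\in A_k}p(u)$ for the expected spread of $k$, which we assume positive, and $\lmin$, $\lmax$ for the smallest and largest of these numbers.

\section{Algorithm}

\subsection{Remaining potential and Good-Turing estimator}

For $u\in A_k$, let $N_n(u)$ be the number of sets among $S_{k,1},\dots,S_{k,n}$ that contain $u$.

\begin{definition}[Remaining potential]
After $n\ge0$ selections, influencer $k$ has remaining potential
\[
R_{k,n}:=\sum_{u\in A_k}p(u)\,\ind\{N_n(u)=0\}.
\]
\end{definition}

This sequence starts at $\lambda_k$, is non-increasing, and almost surely reaches $0$. For $n\ge1$, the estimators of $R_{k,n}$ and $\lambda_k$ are
\[
\hat R_{k,n}:=\frac1n\sum_{u\in A_k}\ind\{N_n(u)=1\},
\qquad
\hat\lambda_{k,n}:=\frac1n\sum_{s=1}^n|S_{k,s}|.
\]

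\subsection{Upper confidence bounds}

Two indices appear in~\cite{lagree}. The algorithm is defined with the \emph{empirical index}
\begin{equation}\label{eq:emp}
b_{k,n}(t)=\hat R_{k,n}+(1+\sqrt2)\sqrt{\frac{\hat\lambda_{k,n}\log(4t)}{n}}+\frac{\log(4t)}{3n},
\end{equation}
whereas the proof in Appendix~B of that paper uses what we call the \emph{exact index},
\begin{equation}\label{eq:exact}
b_{k,n}(t)=\hat R_{k,n}+(1+\sqrt2)\sqrt{\frac{3\lambda_k\log(2t)}{n}}+\frac{\log(2t)}{n}.
\end{equation}
In both cases we call $b_{k,n}(t)-\hat R_{k,n}$ the \emph{bonus}.

To treat all variants together, fix one of the two indices and weights $w_1,\dots,w_K>0$, with minimum $\wmin$. The policy \algoname$(w)$ selects each influencer once in rounds $1,\dots,K$. In each round $t>K$, it selects a maximizer of $b_{k,n_k}(t)/w_k$, where $n_k$ counts the selections of $k$ before round $t$. Ties are broken arbitrarily. The algorithm of~\cite{lagree} is the \emph{unweighted} policy ($w_k=1$) with index~\eqref{eq:emp}. We call the policy \emph{normalized} when $w_k=\lambda_k$.

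\section{Analysis}

\subsection{Confidence interval for the remaining potential}

In this subsection we fix an influencer and drop the subscript $k$.

\begin{theorem}\label{th:conf}
For $n\ge1$ and $z>0$, with probability at least $1-2e^{-z}$,
\[
-\sqrt{\frac{2\lambda z}{n}}\;\le\;\hat R_n-R_n\;\le\;\sqrt{\frac{3\lambda z}{n}}+\frac{z}{3n}+\frac{\lambda}{n}.
\]
\end{theorem}

At the same confidence level, this interval is contained in the one of Theorem~1 of~\cite{lagree}, which it therefore reproves.

\begin{proof}
We have $n(R_n-\hat R_n)=\sum_{u\in A}Y_u$, with independent terms
\[
Y_u:=np(u)\,\ind\{N_n(u)=0\}-\ind\{N_n(u)=1\}.
\]
Fix $u$ and put $p=p(u)$, $x=np$ and $q_i=\P(N_n(u)=i)$. Then $q_0\le e^{-x}$ and $xq_0=(1-p)q_1\le q_1\le x$.

\textbf{(1) Underestimation.} Let $s\ge0$. Since $q_1\ge xq_0$ and $1-e^{-s}\ge s-s^2/2$,
\[
\E e^{sY_u}=1+q_0(e^{sx}-1)-q_1(1-e^{-s})\le1+q_0\left(e^{sx}-1-sx+s^2x/2\right).
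\]
The last bracket is non-negative, so we may replace $q_0$ by $e^{-x}$. This gives
\[
e^x\,\E e^{sY_u}\le1+(1+s^2/2)\,x+\sum_{j\ge2}(1+s^j)\frac{x^j}{j!}\le e^{(1+s^2/2)x},
\]
because $1+s^j\le(1+s^2)^{j/2}\le(1+s^2/2)^j$ for $j\ge2$. Hence $\E\exp(s\sum_uY_u)\le e^{s^2n\lambda/2}$. Markov's inequality with $s=\sqrt{2z/(n\lambda)}$ yields $\P(\sum_uY_u>\sqrt{2n\lambda z})\le e^{-z}$.

\textbf{(2) Overestimation.} We have $-Y_u\le1$, $\E[-Y_u]=pq_1\le p$, and
$\E Y_u^2=x^2q_0+q_1\le x(xe^{-x}+1)\le3x/2$. Bernstein's inequality (Lemma~\ref{lem:bern}) yields $\P(-\sum_uY_u>\lambda+\sqrt{3n\lambda z}+z/3)\le e^{-z}$.
\end{proof}

\subsection{Theoretical guarantees}

Let $R_k(t)$ be the remaining potential of $k$ after $t$ rounds of the policy under study.

\begin{definition}[Waiting time]
For $\theta\ge0$, the waiting times of the policy and of the oracle are
\[
T_w(\theta):=\min\{t:\forall k,\ R_k(t)\le\theta w_k\},
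\qquad
T^*_w(\theta):=\sum_{k=1}^K\min\{n:R_{k,n}\le\theta w_k\}.
\]
When the targets $\theta w_k$ are replaced by $\alpha\lambda_k$, we write $T_{\mathrm{UCB}}(\alpha)$ and $T^*(\alpha)$, as in~\cite{lagree}.
\end{definition}

Define the increasing function
\[
F(\tau):=\tau+K\lmax\log(4\tau+11K\lmax)+2K.
\]
Theorem~2 of~\cite{lagree} asserts that, if $\lmin\ge13$ and $\alpha\in[13/\lmin,1]$, then
\begin{equation}\label{eq:W}
\P\left(T_{\mathrm{UCB}}(\alpha)\le F\Big(T^*\big(\alpha-13/\lmin\big)\Big)\right)\ge1-\frac{2K}{\lmax}.\tag{W}
\end{equation}
Our main result is the following.

\begin{theorem}[Waiting time]\label{th:wait}
Assume $\lmin\ge13$, and let
\[
\delta:=\frac{K}{12\lmax}\quad\text{(exact index)},
\qquad
\delta:=\frac{K}{12\lmax}+\frac17\sum_{k=1}^Ke^{-\lambda_k/36}\quad\text{(empirical index)}.
\]
With probability at least $1-\delta$, \algoname$(w)$ satisfies, for all $\theta\ge13/\wmin$ simultaneously,
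\[
T_w(\theta)\le F\Big(T^*_w\big(\theta-13/\wmin\big)\Big)-K.
\]
\end{theorem}

The proof is in Appendix~\ref{app:wait}. The three statements announced in the introduction follow by choosing the weights.

\begin{corollary}\label{cor}
Let $\lmin\ge13$ and $\alpha\in[13/\lmin,1]$.
\begin{enumerate}
\item[(a)] The normalized policy with the exact index satisfies~\eqref{eq:W}.
\item[(b)] If all the $\lambda_k$ are equal, the unweighted policy with either index satisfies~\eqref{eq:W}.
\item[(c)] In general, the unweighted policy with either index satisfies
\begin{equation}\label{eq:fixed}
T_{\mathrm{UCB}}(\alpha)\le F\left(T^*\left(\frac{\alpha\lmin-13}{\lmax}\right)\right)
\end{equation}
with probability at least $1-\delta$. The bound $\delta\le2K/\lmax$ always holds for the exact index. For the empirical index it holds whenever $\lmax\le36\,e^{\lmin/36-1}$.
\end{enumerate}
\end{corollary}

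\begin{proof}
For (a), take $w_k=\lambda_k$ and $\theta=\alpha$. For (c), take $w_k=1$ and $\theta=\alpha\lmin$. Comparing targets gives $T_{\mathrm{UCB}}(\alpha)\le T_w(\theta)$ and $T^*_w(\theta-13)\le T^*((\theta-13)/\lmax)$, hence~\eqref{eq:fixed}. Under the condition on $\lmax$, we have $\delta\le(\frac1{12}+\frac{36}{7e})K/\lmax<2K/\lmax$. Finally, (b) is the case $\lmin=\lmax$ of (c), where the condition holds because $x\le e^{x-1}$.
\end{proof}

Note that~\eqref{eq:fixed} differs from the inequality in~\eqref{eq:W} only by a denominator $\lmax$ in place of $\lmin$. The reason is that an unweighted policy brings all potentials down to a common \emph{level}, while $T_{\mathrm{UCB}}$ asks for a common \emph{fraction} of the initial values.

\section{Counterexamples}\label{sec:counter}

This section is not used in the proof of Theorem~\ref{th:wait}. It shows why both amendments in Corollary~\ref{cor}(c) are needed. In both examples $K=2$ and $M$ is a large even integer.

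\begin{proposition}
Statement~\eqref{eq:W} is false for the unweighted policy, with either index.
\end{proposition}

\begin{proof}
Let $|A_1|=10^4M$, $|A_2|=100M$ and $p(u)=1/M$ for all $u$, so that $\lambda_1=10^4$ and $\lambda_2=100$. Take $\alpha=1/2$, so that $\alpha-13/\lmin=0.37>1/e$. The variable $R_{k,n}$ has mean $\lambda_k(1-1/M)^n$ and variance at most $\lambda_k/M$. Hence, with probability tending to $1$ as $M\to\infty$,
\[
R_{k,M}\le0.37\lambda_k\ \ (k=1,2),\qquad R_{2,M/2}>50,\qquad R_{1,3M}>113.
\]
Here $\delta<0.01$. So for large $M$, these inequalities and the conclusions of Lemma~\ref{lem:index} hold together with probability at least $0.98$. We work on this event, on which $F(T^*(0.37))\le F(2M)\le3M$.

Suppose that $T_{\mathrm{UCB}}(1/2)\le3M$. Since $R_{2,M/2}>50$, influencer~2 is selected in some round $t\le3M$ with $n_2=M/2$. For large $M$, part (i) of Lemma~\ref{lem:index} applies to influencer~1 in that round, and part (ii) to influencer~2. Therefore
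\[
113<R_{1,3M}\le R_{1,n_1}\le b_{1,n_1}(t)+a\le b_{2,n_2}(t)+a\le R_{2,n_2}+13\le113,
\]
a contradiction. The inequality in~\eqref{eq:W} thus fails with probability at least $0.98$, whereas $2K/\lmax=0.0004$.
\end{proof}

\begin{proposition}
For the unweighted policy with the empirical index, \eqref{eq:fixed} can fail with probability larger than $2K/\lmax$.
\end{proposition}

\begin{proof}
Let $A_1$ consist of $\lceil e^{100}\rceil$ nodes of probability $1$ and $60M$ \emph{light} nodes of probability $1/M$. Let $A_2$ consist of $800$ nodes of probability $0.1$. Take $\alpha=73/80$, so that $\alpha\lmin-13=60$.

Let $B$ be the event that $S_{2,1}=\emptyset$ and $R_{2,101}=0$. Then $\P(B)\ge0.9^{800}(1-800\cdot0.9^{100})>e^{-85}$. Since $R_{1,1}\le60$, on $B$ the right-hand side of~\eqref{eq:fixed} is at most $F(102)<e^{106}$.

Let $C$ be the event that $\hat R_{1,n}\ge36$ for all $1\le n\le e^{106}$. By Lemma~\ref{lem:chern}, the first $n$ spreads contain at least $36n$ light activations for every $n$, except with probability at most $\sum_{n\ge1}e^{-n(\sqrt{60}-6)^2}<0.06$. The probability that some light node is activated twice within $e^{106}$ spreads is at most $60e^{212}/M$. So $\P(C)\ge1/2$ for large $M$.

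On $B\cap C$, the index of influencer~2 stays equal to $\log(4t)/3<36$ for $2<t\le e^{106}$. It is not selected in these rounds, its potential remains $80>\alpha\lambda_2$, and~\eqref{eq:fixed} fails. By independence, $\P(B\cap C)>e^{-86}>2K/\lmax$.
\end{proof}

\section{Other related work}

The three-part derivation of the confidence interval in~\cite{lagree} follows~\cite{bubeck}, and is used again in the contextual model of Iacob et al.~\cite{iacob}. The idea of bounding the Laplace transform of the Good-Turing error directly is not ours. It is used by Ben-Hamou et al.~\cite{benhamou} under Poisson sampling, and by Ayed et al.~\cite{ayed} in the Bernoulli model considered here. These works derive Bernstein-type intervals in terms of occupancy counts. We have not seen the coefficient comparison of Theorem~\ref{th:conf} elsewhere.

Comparing the index of the selected arm with that of a competitor is the standard UCB argument~\cite{auer}. Bubeck et al.\ apply it to missing masses in their cumulative regret bound \cite[Theorem~1]{bubeck}, but take the longer route described in the introduction for the waiting time. Counting the selections made beyond an oracle's allocation is familiar from rotting bandits~\cite{levine,seznec}. Our quota argument combines these two ideas.

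\section{Conclusion}

The waiting time bound follows from one confidence interval and from the comparison of indices in a single round. The printed bound holds for the normalized policy, which, like the exact index, requires the $\lambda_k$ to be known. The unmodified \algoname\ satisfies it when the expected spreads are equal. In general, it competes with an oracle that brings all remaining potentials below a common level.

\appendix

\section{Useful Lemmas}

\begin{lemma}[Bernstein's inequality; Theorems 2.9 and 2.10 in~\cite{blm}]\label{lem:bern}
If finitely many independent random variables satisfy $X_i\le1$ and $\sum_i\E X_i^2\le v$, then for all $z>0$,
\[
\P\Big(\sum_i(X_i-\E X_i)>\sqrt{2vz}+z/3\Big)\le e^{-z}.
\]
\end{lemma}

The next lemma is needed only for the empirical index.

\begin{lemma}[Chernoff's bound, in the form of~\cite{okamoto}]\label{lem:chern}
Let $X$ be a sum of independent Bernoulli variables with $\E X=\mu>0$. Then $e^{-(\sqrt r-\sqrt\mu)^2}$ is an upper bound on $\P(X\ge r)$ if $r\ge\mu$, and on $\P(X\le r)$ if $0<r\le\mu$.
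\end{lemma}

\begin{proof}
We have $\E e^{sX}\le\exp(\mu(e^s-1))$ for all real $s$. Markov's inequality with $e^s=r/\mu$ bounds either tail by $\exp(r-\mu+r\log(\mu/r))$. Conclude with $\log(\mu/r)\le2(\sqrt{\mu/r}-1)$.
\end{proof}

\section{Analysis of the Waiting Time}\label{app:wait}

Throughout, $\lmin\ge13$ and $\delta$ is as in Theorem~\ref{th:wait}. Set $a:=0$ for the exact index and $a:=6$ for the empirical index.

\begin{lemma}\label{lem:index}
With probability at least $1-\delta$, for all $k\in[K]$, $n\ge1$ and $t\ge\max(n,3\lmax)$:
\begin{enumerate}
\item[(i)] $b_{k,n}(t)+a\ge R_{k,n}$;
\item[(ii)] $b_{k,n}(t)+a\le R_{k,n}+13$, provided that $\lmax\log(4t)\le1.2\,n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:conf} to every pair $(k,n)$, with $z=2\log(4\max(n,3\lmax))$. The total failure probability is at most
\[
\frac{2K}{16}\int_0^\infty\frac{dx}{\max(x,3\lmax)^2}=\frac{K}{12\lmax}.
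\]
Now fix $k,n,t$ as in the statement, drop the subscripts, and put $y:=\sqrt{\log(4t)/n}$. Since $z\le2ny^2$, outside the failure event we have
\begin{equation}\label{eq:dev}
-2\sqrt\lambda\,y\;\le\;\hat R-R\;\le\;\sqrt{6\lambda}\,y+\tfrac23y^2+\lambda/n.
\end{equation}
Under the proviso in (ii), $\lambda y^2\le1.2$, $y^2\le1.2/13$ and $\lambda/n\le1.2/\log156$. The right-hand side of~\eqref{eq:dev} is then less than $2.69+0.07+0.24=3$. It remains to show that the bonus is always at least $2\sqrt\lambda\,y-a$, and at most $10-a$ under the proviso.

\textbf{Exact index.} The bonus lies between $2\sqrt\lambda\,y$ and $(1+\sqrt2)\sqrt{3\lambda}\,y+y^2$. Under the proviso, the latter is less than $5$.

\textbf{Empirical index.} Let $d:=(\sqrt\lambda+7)/6$. Since $\lambda\ge13$, we have $d\le\sqrt\lambda/2$ and $e^{d^2}\ge e^{(\lambda+99)/36}\ge15e^{\lambda/36}$. By Lemma~\ref{lem:chern} applied to $n\hat\lambda_{k,n}$, the inequality $|\sqrt{\hat\lambda}-\sqrt\lambda|\le d$ holds for all $n$, except with probability at most
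\[
2\sum_{n\ge1}e^{-nd^2}=\frac{2}{e^{d^2}-1}\le\frac17e^{-\lambda/36}.
\]
Summed over $k$, this is the second term of $\delta$. When the inequality holds, $(1+\sqrt2)\sqrt{\hat\lambda}\ge2.4(\sqrt\lambda-d)=2\sqrt\lambda-2.8$. The bonus is thus at least
\[
2\sqrt\lambda\,y-2.8\,y+y^2/3\;\ge\;2\sqrt\lambda\,y-6.
\]
Also $\sqrt{\hat\lambda}\le1.5\sqrt\lambda$, so under the proviso the bonus is at most $1.5(1+\sqrt2)\sqrt{1.2}+0.4/13<3.967+0.031<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wait}]
We work on the event of Lemma~\ref{lem:index}, which does not depend on $\theta$. The rest of the argument is deterministic. Put
\[
\tau_k:=\min\{n:R_{k,n}\le(\theta-13/\wmin)\,w_k\},\qquad\tau:=\sum_k\tau_k,
\]
\[
\Lambda:=\log(4\tau+11K\lmax)>3,\qquad m:=\lceil\lmax\Lambda\rceil.
\]
Give each influencer $j$ a quota of $\tau_j+m$ selections. Let $t$ be the first round in which a quota is exceeded, say that of $k$, and let $n_j$ count the selections of $j$ before round $t$. Then $n_k=\tau_k+m$, so $t>K$ and $t>3\lmax$. By the pigeonhole principle, $t$ exists and
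\[
t-1\le\tau+Km\le F(\tau)-K.
\]
In particular $4t\le4\tau+4K\lmax\Lambda+8K\le\frac\Lambda2e^\Lambda$. Using $\log x\le x/e$, we get $\log(4t)\le1.2\Lambda$, and so $\lmax\log(4t)\le1.2\,n_k$.

Hence, in round $t$, part (i) of the lemma applies to every influencer $j$, and part (ii) applies to $k$. Since $k$ is selected and $n_k\ge\tau_k$,
\[
\frac{R_{j,n_j}-a}{w_j}\le\frac{b_{j,n_j}(t)}{w_j}\le\frac{b_{k,n_k}(t)}{w_k}\le\frac{R_{k,n_k}+13-a}{w_k}\le\theta-\frac{a}{\wmin}.
\]
Thus $R_{j,n_j}\le\theta w_j$ for all $j$, which gives $T_w(\theta)\le t-1\le F(\tau)-K$.
\end{proof}

\end{document}
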